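\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\big\langle #1,\,#2\big\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Simple Analysis of Fictitious Play Policy Optimization for\\ Structured Zero-Sum Markov Games via a Hybrid Transition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

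\begin{document}
\maketitle

\begin{abstract}
Qiu, Wei, Ye, Wang, and Yang gave $\tO(\sqrt K)$ regret bounds over $K$ episodes for four policy optimization algorithms in zero-sum Markov games with unknown factored independent or single-controller transitions. We derive all four bounds from one short argument, keeping the algorithms, bonuses, step sizes, and polynomial dependence on every parameter. The idea is to evaluate the best policy in hindsight in a hybrid model, where the learner's state follows the true transition and the opponent's state follows the empirical one. The estimated reaching probabilities used by the algorithms are exact in this model, so their error never has to be bounded. The only results we import are Hoeffding's lemma and the Azuma--Hoeffding inequality. The bounds have explicit constants and hold for every $K$. The argument also avoids a factor of the horizon that the original proof leaves unaccounted for in the factored case.
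\end{abstract}

\section{Introduction}

Policy Optimization (PO) in a single-agent problem has a well-known analysis. The regret is written as a weighted sum of the regrets of exponential-weights learners, one at each state, and the weights are the probabilities with which the comparator policy reaches those states \citep{evendar,cai,efroni}. It is essential that these weights are the same in every episode. In a Markov game, they move with the opponent's policy. \citet{qiu} deal with this for two classes of zero-sum games, those with a \emph{factored independent} transition and those with a \emph{single-controller} transition. Their Fictitious Play (FP) algorithms estimate the moving part of the weight, which is the opponent's reaching probability, and multiply it into the policy update.

Their analysis then pays for this estimate by its $\ell_1$ error. To control the error, it introduces Bernstein confidence sets in addition to the Hoeffding bounds behind the bonuses, and imports the occupancy measure lemmas of \citet{jin}. It also uses three separate regret decompositions for the four algorithms. This leads us to ask:
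\begin{center}
\emph{Can these regret bounds be proved without bounding the error of any reaching probability?}
\end{center}

We show that they can. The estimated reaching probability is the exact reaching probability of a \emph{hybrid model}, the product of the learner's true transition and the opponent's empirical transition. Three facts make this model useful. First, the algorithms' Q-functions are optimistic for it. Second, the weights that remain outside the policy update involve only the learner's true transition, so they do not change between episodes. Third, the cost of passing from the true model to the hybrid one is the expected bonus along the opponent's chain. The learner cannot influence that chain, so this cost is the same for the comparator as for the policy actually played.

Together these facts give, for all four algorithms,
\[
\text{regret}\ \le\ \text{regret of exponential weights}\ +\ 3\times\text{expected bonuses under the played policies},
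\]
and both terms on the right have elementary bounds. We thereby recover the four theorems and two corollaries of \citet{qiu} in full. The change of model also matters for the rate. In the factored case, the route through the $\ell_1$ error gives, as written, a term of order $H^3\sqrt K$ for horizon $H$. Ours gives the $H^2\sqrt K$ that the theorems state (Remark~\ref{rem:H}).

\section{Related Work}

The setting, the algorithms, and the statements proved here are due to \citet{qiu}. We know of no other proof of their four bounds. Later work on games with unknown independent chains studies different algorithms, which optimize over occupancy measures \citep{ding,qin,etesami}. For general transitions, \citet{liuwangjin} and \citet{zhan} study regret against the best policy in hindsight, and \citet{liuluo} obtain a $\sqrt K$ rate against a weaker benchmark without observing the opponent's actions. These results also concern other algorithms.

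The $\ell_1$ error of an occupancy measure can be bounded more simply than in \citet{jin}, by the recursion of \citet{rosenberg}. \citet{ding} use such a recursion for independent transitions. Substituting it into the proof of \citet{qiu} shortens one lemma, but leaves the three decompositions and the extra factor of $H$ in place. Our proof has no need for that lemma.

Our tools are standard. The telescoping identity we use underlies the simulation lemma \citep{kearns}, the performance difference lemma \citep{kakade}, and their extension to optimistic Q-functions \citep{cai,efroni}, whose treatment of optimism we follow. The reduction to exponential weights is from \citet{evendar}, the union bound over subsets is from \citet{weissman}, and the counting of visits is as in \citet{jaksch}. The observation that continuation values cancel for the player who does not control the transition is from \citet{qiu}.

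The decomposition closest to ours is that of \citet{tiapkin}, who evaluate the comparator of a single-agent problem in the \emph{fully} empirical model. The weights then depend on the estimates, so their algorithm freezes the estimates during epochs and restarts between them. It also omits the truncation of Q-functions. What we add is the choice to make only the opponent's factor empirical. This applies to the algorithms of \citet{qiu} as they stand.

\section{Background and Preliminaries}

\subsection{Notations and Setups}

A Markov game (MG) has a finite state space $\cS$, finite action spaces $\cA$ and $\cB$, horizon $H$, and a fixed initial state $s_1$. Its transitions $\cP_h(\cdot|s,a,b)$ and mean rewards $r_h(s,a,b)\in[0,1]$ are unknown. Player 1 maximizes with a Markov policy $\mu$, and Player 2 minimizes with a Markov policy $\nu$. Given the whole past and the current triple $(s,a,b)$, the next state has law $\cP_h(\cdot|s,a,b)$, and the observed reward lies in $[0,1]$ and has mean $r_h(s,a,b)$. There are $K$ episodes. For a confidence parameter $\delta$, put
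\[
T:=KH,\qquad \iota:=\log(2|\cS||\cA||\cB|HK/\delta).
\]
We assume $0<\delta<1/2$, since our statements are vacuous for larger $\delta$. In particular $\iota\ge1$.

\head{Fictitious Play.} The players fix $\pi^k=(\mu^k,\nu^k)$ before episode $k$ and draw their actions independently from these policies. Afterwards each of them sees the trajectory $(s_h^k,a_h^k,b_h^k,s_{h+1}^k)_{h\le H}$, the rewards along it, and the other's policy. We call the player whose regret is being bounded the \emph{learner}. The opponent may choose its policy by any rule that depends on the past.

\head{Value Function.} A \emph{kernel} $M=(M_h)_{h\le H}$ has nonnegative rows $M_h(\cdot|s,a,b)$ of total mass at most one. We allow mass below one because empirical rows vanish at unvisited arguments. Write $M_hf(s,a,b)=\sum_{s'}M_h(s'|s,a,b)f(s')$. For $\pi=(\mu,\nu)$, let $q_1^{\pi,M}$ be the unit mass at $s_1$, and define the reaching probabilities by
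\[
\rho_h^{\pi,M}(s,a,b)=q_h^{\pi,M}(s)\mu_h(a|s)\nu_h(b|s),\qquad
q_{h+1}^{\pi,M}(s')=\sum_{s,a,b}\rho_h^{\pi,M}(s,a,b)M_h(s'|s,a,b).
\]
The value functions of $\pi$ under $M$ are $V_{H+1}^{\pi,M}=0$ and
\begin{equation}\label{eq:bellman}
V_h^{\pi,M}(s)=\mu_h(\cdot|s)^\top\big(r_h+M_hV_{h+1}^{\pi,M}\big)(s,\cdot,\cdot)\,\nu_h(\cdot|s)\in[0,H-h+1].
\end{equation}
Unrolling gives $V_1^{\pi,M}(s_1)=\sum_h\langle\rho_h^{\pi,M},r_h\rangle$. We regard a function of $s$ also as a function of $(s,a,b)$, so that $\langle\rho_h^{\pi,M},M_hf\rangle=\langle\rho_{h+1}^{\pi,M},f\rangle$ for $h<H$. Hence, for any functions $W_h$ on $\cS$ with $W_{H+1}=0$, telescoping gives
\begin{equation}\label{eq:tele}
V_1^{\pi,M}(s_1)-W_1(s_1)=\sum_{h=1}^H\ip{\rho_h^{\pi,M}}{r_h+M_hW_{h+1}-W_h}.
\end{equation}

\head{Regret and Optimality Gap.} With $J(\pi):=V_1^{\pi,\cP}(s_1)$, let
\[
\Regret_1(K)=\max_{\mu}\sum_{k=1}^K\big[J(\mu,\nu^k)-J(\pi^k)\big],\qquad
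\Regret_2(K)=\max_{\nu}\sum_{k=1}^K\big[J(\pi^k)-J(\mu^k,\nu)\big],
\]
and $\Gap(K)=\Regret_1(K)+\Regret_2(K)$. As in \citet{qiu}, all policies belong to the classes specified next.

\subsection{Structured Transition Models}

\noindent\textbf{Factored Independent Transition.} Here $s=(s^1,s^2)\in\cS_1\times\cS_2$. The two coordinates move independently, according to $\cP_h^1(\cdot|s^1,a)$ and $\cP_h^2(\cdot|s^2,b)$, and we write $\cP=\cP^1\otimes\cP^2$. Policies have the form $\mu_h(a|s^1)$ and $\nu_h(b|s^2)$.

\head{Single-Controller Transition.} Here $\cP_h(\cdot|s,a,b)=\cP_h^1(\cdot|s,a)$, and both policies may depend on $s$. We again write $\cP=\cP^1\otimes\cP^2$, where $\cS_1=\cS$, the set $\cS_2$ is a single point, and $\cP^2=1$.

\medskip
In either model, induction on $h$ shows that every product kernel $M=M^1\otimes M^2$ satisfies
\begin{equation}\label{eq:product}
q_h^{(\mu,\nu),M}(s)=q_h^{\mu,M^1}(s^1)\,q_h^{\nu,M^2}(s^2).
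\end{equation}
The factors are the reaching probabilities of the separate chains. For example, $q_{h+1}^{\mu,M^1}=\sum_{s^1,a}q_h^{\mu,M^1}(s^1)\mu_h(a|s^1)M_h^1(\cdot|s^1,a)$. In the single-controller model we always take $M^2=1$, and the second factor is $1$. In particular, under $\cP$ the law of $(s_h^1,a_h)$ does not depend on $\nu$. In the factored model, the law of $(s_h^2,b_h)$ likewise does not depend on $\mu$.

\section{MG with Factored Independent Transition}

We recall Algorithms 1 and 2 of \citet{qiu}, with their mirror steps in closed form. Let $N_h^k(x)$ count the visits to $x$ at step $h$ of episodes $1,\dots,k$, where the \emph{cell} $x$ is a tuple $(s,a,b)$, $(s^1,a)$, or $(s^2,b)$. Put $n_h^k=\max\{N_h^k,1\}$. Let $\widehat r_h^k$, $\hP_h^{1,k}$, and $\hP_h^{2,k}$ be the empirical mean rewards and transition frequencies over these visits, set to zero at unvisited cells. Define
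\[
\hP^k=\hP^{1,k}\otimes\hP^{2,k},\qquad d_h^{1,k}=q_h^{\mu^k,\hP^{1,k}},\qquad d_h^{2,k}=q_h^{\nu^k,\hP^{2,k}}.
\]
For $k\ge0$, the bonus is $\beta_h^k=\beta_h^{r,k}+\beta_h^{1,k}+\beta_h^{2,k}$, where $\kappa=2$ and
\begin{equation}\label{eq:bonus}
\begin{gathered}
\beta_h^{r,k}=\sqrt{\frac{4\log(|\cS||\cA||\cB|HK/\delta)}{n_h^k(s,a,b)}},\\
\beta_h^{1,k}=H\sqrt{\frac{2|\cS_1|\log(\kappa|\cS_1||\cA|HK/\delta)}{n_h^k(s^1,a)}},\qquad
\beta_h^{2,k}=H\sqrt{\frac{2|\cS_2|\log(\kappa|\cS_2||\cB|HK/\delta)}{n_h^k(s^2,b)}}.
\end{gathered}
\end{equation}
Let $\sigma=1$ if the learner is Player 1, and $\sigma=-1$ otherwise. The learner plays the uniform policy in episode $1$. After episode $k$, it sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
\begin{align}
Q_h^k&=\text{the projection of }\ \widehat r_h^k+\hP_h^kV_{h+1}^k+\sigma\beta_h^k\ \text{ onto }[0,H-h+1],\label{eq:Q}\\
V_h^k(s)&=\mu_h^k(\cdot|s)^\top Q_h^k(s,\cdot,\cdot)\,\nu_h^k(\cdot|s).\label{eq:V}
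\end{align}

\head{Algorithm 1 (Player 1).} Update $\mu_h^{k+1}(a|s^1)\propto\mu_h^k(a|s^1)\exp\{\eta g_h^k(s^1,a)\}$ with the gain
\[
g_h^k(s^1,a)=\sum_{s^2,b}d_h^{2,k}(s^2)\,\nu_h^k(b|s^2)\,Q_h^k(s,a,b).
\]

\head{Algorithm 2 (Player 2).} Update $\nu_h^{k+1}(b|s^2)\propto\nu_h^k(b|s^2)\exp\{\gamma g_h^k(s^2,b)\}$ with the gain
\[
g_h^k(s^2,b)=-\sum_{s^1,a}d_h^{1,k}(s^1)\,\mu_h^k(a|s^1)\,Q_h^k(s,a,b).
\]

\subsection{Theoretical Results}

For this model, let $C=\sqrt{(|\cS_1|^2|\cA|+|\cS_2|^2|\cB|)H^3}+\sqrt{|\cS_1||\cS_2||\cA||\cB|H}$.

\begin{theorem}\label{thm:1}
Let $\eta=\sqrt{\log|\cA|/(KH^2)}$. Against any opponent, Algorithm 1 satisfies $\Regret_1(K)\le20\iota C\sqrt T$ with probability at least $1-2\delta$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $\gamma=\sqrt{\log|\cB|/(KH^2)}$. Against any opponent, Algorithm 2 satisfies $\Regret_2(K)\le20\iota C\sqrt T$ with probability at least $1-2\delta$.
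\end{theorem}

\citet{qiu} state these bounds as $\tO(C\sqrt T)$, with the same $C$ and probability $1-4\delta$.

\begin{corollary}\label{cor:1}
If the players run Algorithms 1 and 2 with these step sizes, then $\Gap(K)\le40\iota C\sqrt T$ with probability at least $1-2\delta$.
\end{corollary}

\section{MG with Single-Controller Transition}

We now recall Algorithms 3 and 4 of \citet{qiu}. Only one factor is estimated, so we keep the notation above with $\kappa=1$, $\hP^{2,k}=1$, $d_h^{2,k}=1$, and $\beta_h^{2,k}=0$. Both algorithms start from the uniform policy.

\head{Algorithm 3 (Player 1).} Compute \eqref{eq:Q} and \eqref{eq:V}, and update $\mu_h^{k+1}(a|s)\propto\mu_h^k(a|s)\exp\{\eta g_h^k(s,a)\}$ with
\[
g_h^k(s,a)=\sum_b\nu_h^k(b|s)\,Q_h^k(s,a,b).
\]

\head{Algorithm 4 (Player 2).} Put $\widetilde r_h^k=\max\{\widehat r_h^k-\beta_h^{r,k},0\}$, and update $\nu_h^{k+1}(b|s)\propto\nu_h^k(b|s)\exp\{\gamma g_h^k(s,b)\}$ with
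\[
g_h^k(s,b)=-d_h^{1,k}(s)\sum_a\mu_h^k(a|s)\,\widetilde r_h^k(s,a,b).
\]
This algorithm computes no Q-function. For the analysis only, we give it one by replacing \eqref{eq:Q} with
\begin{equation}\label{eq:Q4}
Q_h^k=\widetilde r_h^k+\hP_h^kV_{h+1}^k
\end{equation}
and keeping \eqref{eq:V}. Then $0\le V_h^k\le H-h+1$ for all four algorithms.

\subsection{Theoretical Results}

For this model, let $C=\sqrt{|\cS|^2|\cA|H^3}+\sqrt{|\cS||\cA||\cB|H}$.

\begin{theorem}\label{thm:3}
Let $\eta=\sqrt{\log|\cA|/(KH^2)}$. Against any opponent, Algorithm 3 satisfies $\Regret_1(K)\le20\iota C\sqrt T$ with probability at least $1-2\delta$.
\end{theorem}

\begin{theorem}\label{thm:4}
Let $\gamma=\sqrt{|\cS|\log|\cB|/K}$. Against any opponent, Algorithm 4 satisfies $\Regret_2(K)\le20\iota C\sqrt T$ with probability at least $1-2\delta$.
\end{theorem}

The original statements are again $\tO(C\sqrt T)$, with probabilities $1-3\delta$ and $1-2\delta$ respectively.

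\begin{corollary}\label{cor:2}
If the players run Algorithms 3 and 4 with these step sizes, then $\Gap(K)\le40\iota C\sqrt T$ with probability at least $1-2\delta$.
\end{corollary}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Proofs of Theorems \ref{thm:1}, \ref{thm:2}, \ref{thm:3}, and \ref{thm:4}}

\begin{proof}
We may assume that the learner has at least two actions, since otherwise its regret is zero. Let
\[
B_k:=\sum_{h=1}^H\ip{\rho_h^{\pi^k,\cP}}{\beta_h^k}.
\]
The events of Lemmas~\ref{lem:conf} and~\ref{lem:bonus} hold together with probability at least $1-2\delta$. We work on these events. The rest of the argument is deterministic, so the comparator may depend on the entire run.

Write $\theta^k$ for the learner's policy in episode $k$, and let $\theta^*$ be any comparator. Let $\pi^{*k}$ be the pair $\pi^k$ with $\theta^k$ replaced by $\theta^*$. Define the \emph{hybrid model} and the comparator's value in it by
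\[
\tP^k:=\begin{cases}\cP^1\otimes\hP^{2,k}&\text{if the learner is Player 1,}\\ \hP^{1,k}\otimes\cP^2&\text{if the learner is Player 2,}\end{cases}
\qquad U_h^k:=V_h^{\pi^{*k},\tP^k}.
\]
By Lemma~\ref{lem:opt}, $Q^k$ is optimistic for the hybrid model and accurate for the true one:
\begin{equation}\label{eq:opt}
\sigma\big(Q_h^k-r_h-\tP_h^kV_{h+1}^k\big)\ge0,\qquad
\sigma\big(Q_h^k-r_h-\cP_hV_{h+1}^k\big)\le2\beta_h^k.
\end{equation}
We split the regret of episode $k$ into three terms and apply \eqref{eq:tele} to each:
\[
\sigma\big[J(\pi^{*k})-J(\pi^k)\big]
=\underbrace{\sigma\big[J(\pi^{*k})-U_1^k(s_1)\big]}_{\Err_k(1)}
+\underbrace{\sigma\big[U_1^k(s_1)-V_1^k(s_1)\big]}_{\Err_k(2)}
+\underbrace{\sigma\big[V_1^k(s_1)-J(\pi^k)\big]}_{\Err_k(3)}.
\]

\head{Change of model.} Let $j\in\{1,2\}$ be the opponent's index. The kernels $\cP$ and $\tP^k$ differ only in factor $j$. By \eqref{eq:tele} with $W=U^k$, the Bellman equation \eqref{eq:bellman} for $U^k$, and Lemma~\ref{lem:conf},
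\[
\Err_k(1)=\sigma\sum_h\ip{\rho_h^{\pi^{*k},\cP}}{(\cP_h-\tP_h^k)U_{h+1}^k}
\le\sum_h\ip{\rho_h^{\pi^{*k},\cP}}{\beta_h^{j,k}}
=\sum_h\ip{\rho_h^{\pi^k,\cP}}{\beta_h^{j,k}}\le B_k.
\]
The second equality holds because $\beta_h^{j,k}$ is either zero or a function of the opponent's own state and action, whose law does not depend on the learner's policy by \eqref{eq:product}.

\head{Policy improvement.} By \eqref{eq:tele} in the hybrid model with $W=V^k$, and the first inequality in \eqref{eq:opt},
\begin{equation}\label{eq:local}
\Err_k(2)\le\sigma\sum_h\ip{\rho_h^{\pi^{*k},\tP^k}}{Q_h^k-V_h^k}
=\sum_{h,z}w_h(z)\ip{\theta_h^*(\cdot|z)-\theta_h^k(\cdot|z)}{g_h^k(z,\cdot)}.
\end{equation}
Here $z$ ranges over the arguments of the learner's policy, and $w_h$ is given in the table below. To check the equality, note from \eqref{eq:V} that the average of $Q_h^k-V_h^k$ over the actions of $\pi^{*k}$ at a state is $(\theta_h^*-\theta_h^k)^\top Q_h^k\nu_h^k$ for Player 1 and $(\mu_h^k)^\top Q_h^k(\theta_h^*-\theta_h^k)$ for Player 2. The mass of that state is given by \eqref{eq:product}:
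\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
\text{Algorithm}&z&q_h^{\pi^{*k},\tP^k}(s)&w_h\\\hline
1&s^1&w_h(s^1)\,d_h^{2,k}(s^2)&q_h^{\theta^*,\cP^1}\\
2&s^2&w_h(s^2)\,d_h^{1,k}(s^1)&q_h^{\theta^*,\cP^2}\\
3&s&w_h(s)&q_h^{\theta^*,\cP^1}\\
4&s&w_h(s)\,d_h^{1,k}(s)&1
\end{array}
\]
In each row, the factor multiplying $w_h$ is exactly the one that the algorithm puts into $g_h^k$. For Algorithm 4, the term $\hP_h^kV_{h+1}^k$ in \eqref{eq:Q4} does not depend on $b$. It therefore cancels against $\theta_h^*-\theta_h^k$, leaving $\widetilde r_h^k$. This proves \eqref{eq:local}.

Since $w_h$ does not depend on $k$, we can sum \eqref{eq:local} over $k$ and apply the exponential-weights bound (Lemma~\ref{lem:hedge}) at each $(h,z)$. In Algorithms 1--3, $w_h$ is a probability distribution and the gains lie in an interval of length $H$. If the learner has $n$ actions, its step size is $\sqrt{\log n/(KH^2)}$, so
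\[
\sum_k\Err_k(2)\le\tfrac98H^2\sqrt{K\log n}.
\]
In Algorithm 4, the gains at $s$ lie in $[-d_h^{1,k}(s),0]$, and $\sum_sd_h^{1,k}(s)^2\le1$. Hence
\[
\sum_k\Err_k(2)\le H\Big(\frac{|\cS|\log|\cB|}{\gamma}+\frac{\gamma K}{8}\Big)=\tfrac98H\sqrt{|\cS|K\log|\cB|}.
\]
Both bounds are at most $2\iota C\sqrt T$.

\head{Policy evaluation.} By \eqref{eq:tele} in the true model with $W=V^k$, then \eqref{eq:V} and the second inequality in \eqref{eq:opt},
\[
\Err_k(3)=\sigma\sum_h\ip{\rho_h^{\pi^k,\cP}}{Q_h^k-r_h-\cP_hV_{h+1}^k}\le2B_k.
\]

Adding the three terms, the regret is at most $2\iota C\sqrt T+3\sum_kB_k$. By Lemma~\ref{lem:bonus}, this is at most $20\iota C\sqrt T$.
\end{proof}

The two events used above are the same for both players. Adding the two regret bounds therefore proves Corollaries~\ref{cor:1} and~\ref{cor:2}.

\begin{remark}[Dependence on the horizon]\label{rem:H}
Section 6.1 of the arXiv version of \citet{qiu} expands the policy improvement term in the true model, and then replaces $q_h^{\nu^k,\cP^2}$ by $d_h^{2,k}$. These probabilities multiply Q-functions of size $H$, so the replacement costs
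\[
\Err_k(\mathrm{I.4})=2H\sum_h\big\|q_h^{\nu^k,\cP^2}-d_h^{2,k}\big\|_1.
\]
Their Appendix A bounds the sum of these norms over $k$ and $h$ by $\tO(H^2|\cS_2|\sqrt{|\cB|K})$. The same bound is then quoted for $\sum_k\Err_k(\mathrm{I.4})$, without the prefactor $2H$. Restoring it gives $H^3$, whereas $C\sqrt T$ allows only $H^2$. In $\Err_k(1)$, each transition error is charged once, rather than at every later step. Thus their theorems are correct as stated.
\end{remark}

\section{Conclusion and Discussion}

We have proved the four regret bounds of \citet{qiu} with a single decomposition, by evaluating the comparator in the model for which the algorithms' reaching probabilities are exact. The decomposition uses the structure of the game through \eqref{eq:product}, which both fixes the weights $w_h$ and makes the opponent's expected bonus independent of the learner's policy. We have kept the original bonuses, and we do not address whether smaller ones could improve the dependence on the horizon or on the number of states.

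\appendix
\section{Proofs for Section \ref{sec:analysis}}

We use two classical facts \citep{hoeffding,azuma}. \emph{Hoeffding's lemma} states that if $X$ takes values in an interval of length $R$, then $\log\mathbb E e^{\lambda X}\le\lambda\mathbb EX+\lambda^2R^2/8$ for all real $\lambda$. The \emph{Azuma--Hoeffding inequality} states that if each of the martingale differences $D_1,\dots,D_n$ lies in a predictable interval of length $R$, then $\Pr(\sum_iD_i\ge t)\le\exp\{-2t^2/(nR^2)\}$ for all $t>0$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $k\le K$, $h\le H$, $m\in\{1,2\}$, and $f:\cS_m\to[0,H]$, we have pointwise
\[
|\widehat r_h^k-r_h|\le\beta_h^{r,k},\qquad \big|(\hP_h^{m,k}-\cP_h^m)f\big|\le\beta_h^{m,k}.
\]
On this event, exchanging the factor $\cP^m$ of a product kernel $M$ for $\hP^{m,k}$ changes $M_hf$ by at most $\beta_h^{m,k}$, for every $f:\cS\to[0,H]$.
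\end{lemma}

\begin{proof}
For each bonus in \eqref{eq:bonus}, write its logarithm as $\log(1/u)$, so that $u\le1/2$. At an unvisited cell the claims hold because the reward bonus is at least $1$ and the transition bonus is at least $H$. The trivial factor of the single-controller model has no error.

Now fix $h$, a cell, and $1\le n\le K$. The centered observations at the first $n$ visits to the cell, padded with zeros if there are fewer visits, are martingale differences. By Azuma--Hoeffding, the probability that $n$ visits occur and their average reward errs by more than $\sqrt{4\log(1/u)/n}$ is at most $2u^8\le u/2$.

In the same way, the frequency with which the next state falls in a fixed set $E\subseteq\cS_m$ errs by more than $\sqrt{2|\cS_m|\log(1/u)/n}$ with probability at most $2u^{4|\cS_m|}$. The sum over all $E$ is $2(2u^4)^{|\cS_m|}\le4u^4\le u/2$. Sets suffice, because $|(\hP_h^{m,k}-\cP_h^m)f|$ is convex in $f$ and so is largest at a vertex $H\mathbf 1_E$ of the cube $[0,H]^{\cS_m}$.

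A union bound over $h$, cells, and $n$ gives failure probability at most $\delta/2$ for the rewards, and at most $\delta/(2\kappa)$ for each of the $\kappa$ estimated factors. For the last assertion, integrate $f$ against the other factor first. The result is a function from $\cS_m$ to $[0,H]$.
\end{proof}

\begin{lemma}\label{lem:opt}
On the event of Lemma~\ref{lem:conf}, all four algorithms satisfy \eqref{eq:opt}.
\end{lemma}

\begin{proof}
For Algorithms 1--3, fix $(s,a,b)$ and $M\in\{\cP,\tP^k\}$, and put
\[
x=\widehat r_h^k+\hP_h^kV_{h+1}^k+\sigma\beta_h^k,\qquad y=r_h+M_hV_{h+1}^k.
\]
Lemma~\ref{lem:conf} gives $0\le\sigma(x-y)\le2\beta_h^k$. Since $y\in[0,H-h+1]$, the projection $Q_h^k$ of $x$ onto this interval lies between $x$ and $y$. Hence $0\le\sigma(Q_h^k-y)\le2\beta_h^k$ for both choices of $M$.

For Algorithm 4, we have $\sigma=-1$ and $\tP^k=\hP^k$. The first expression in \eqref{eq:opt} is thus $r_h-\widetilde r_h^k\in[0,2\beta_h^{r,k}]$. The second exceeds it by $(\cP_h-\hP_h^k)V_{h+1}^k\le\beta_h^{1,k}$.
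\end{proof}

\begin{lemma}\label{lem:bonus}
With probability at least $1-\delta$, we have $\sum_{k=1}^KB_k\le6\iota C\sqrt T$.
\end{lemma}

\begin{proof}
The bonus is a sum of at most three terms $c_\ell/\sqrt{n_h^k(x)}$, where $x$ ranges over $L_\ell$ cells. Put $\Gamma=H\sum_\ell c_\ell\sqrt{L_\ell}$. Reading $c_\ell$ and $L_\ell$ from \eqref{eq:bonus} gives $\Gamma\sqrt K\le2C\sqrt{\iota T}$ in both models.

Let $X_k=\sum_h\beta_h^{k-1}(s_h^k,a_h^k,b_h^k)\in[0,\Gamma]$. A cell that is visited $N$ times at step $h$ contributes
\[
c_\ell\sum_{i=0}^{N-1}\max\{i,1\}^{-1/2}\le2c_\ell\sqrt N
\]
to $\sum_kX_k$. For each $h$ and $\ell$, the visit counts add up to $K$. Cauchy--Schwarz therefore gives $\sum_kX_k\le2\Gamma\sqrt K$.

Let $\mathcal F_k$ be the history before the $k$-th trajectory, including $\pi^k$. Since $\beta_h^k\le\beta_h^{k-1}$ pointwise and $\beta_h^{k-1}$ is $\mathcal F_k$-measurable, we have $B_k\le\mathbb E[X_k\mid\mathcal F_k]$. By Azuma--Hoeffding, with probability at least $1-e^{-\iota}\ge1-\delta$,
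\[
\sum_kB_k\le\sum_kX_k+\Gamma\sqrt{K\iota/2}\le\big(2+\sqrt{\iota/2}\big)\Gamma\sqrt K\le6\iota C\sqrt T.\qedhere
\]
\end{proof}

\subsection{Other Supporting Lemmas}

The last lemma is the textbook bound for exponential weights \citep[Chapter 2]{cbl}.

\begin{lemma}\label{lem:hedge}
Let $p^1$ be uniform on $n$ actions, and let $p^{k+1}(a)\propto p^k(a)e^{\lambda g^k(a)}$ with $\lambda>0$. Suppose that the entries of $g^k$ lie in an interval of length $R_k$. Then, for every distribution $p$,
\[
\sum_{k=1}^K\langle p-p^k,g^k\rangle\le\frac{\log n}{\lambda}+\frac\lambda8\sum_{k=1}^KR_k^2.
\]
\end{lemma}

\begin{proof}
Put $Z_k=n^{-1}\sum_a\exp\{\lambda\sum_{\tau\le k}g^\tau(a)\}$, so that $Z_0=1$. By Hoeffding's lemma,
\[
\log(Z_k/Z_{k-1})=\log\sum_ap^k(a)e^{\lambda g^k(a)}\le\lambda\langle p^k,g^k\rangle+\lambda^2R_k^2/8.
\]
Sum over $k$, and use $\log Z_K\ge\lambda\sum_k\langle p,g^k\rangle-\log n$.
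\end{proof}

\end{document}
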